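\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator*{\argmin}{arg\,min}

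\begin{document}

\title[A Short Convergence Proof for the Inertial Proximal ADMM]
{A Short Convergence Proof for the Multi-Block Inertial Proximal ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inertial proximal ADMM of Li, Chen and Sun solves separable convex
problems with a linear constraint and any number of blocks. Their main
theorem says that the constraint residual vanishes in the limit, the
objective tends to its optimal value, and the iterates tend to a KKT point.
We give a short, self-contained proof. Its one new ingredient is an energy
built from the inner product of the current error with the last step. A
single telescoping sum for this energy replaces the second-order difference
inequality and the sequence lemma of Alvarez and Attouch, on which the
earlier arguments rest. The same energy handles semi-definite regularization
and arbitrary step sizes bounded by a constant less than $1/3$.
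\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

This paper concerns the minimization of a sum of $l\ge2$ convex functions
whose variables are coupled by a linear equation,
\begin{equation}\label{problem}
\min_{\bx_j\in\cX^j,\ 1\le j\le l}\ \sum_{j=1}^l f_j(\bx_j)
\quad\text{subject to}\quad \sum_{j=1}^l\bA_j\bx_j=\bc .
\end{equation}
Here each $f_j:\R^{n_j}\to\R$ is convex, and therefore continuous, each
$\cX^j\subset\R^{n_j}$ is nonempty, closed and convex,
$\bA_j\in\R^{m\times n_j}$, and $\bc\in\R^m$. For a penalty parameter
$\beta>0$, the alternating direction method of multipliers (ADMM) minimizes
\[
\cL_\beta(\bx_1,\ldots,\bx_l;\bz)=\sum_{j=1}^l f_j(\bx_j)
-\Big\langle\bz,\sum_{j=1}^l\bA_j\bx_j-\bc\Big\rangle
+\frac\beta2\Big\|\sum_{j=1}^l\bA_j\bx_j-\bc\Big\|_2^2
\]
over one block at a time and then updates the multiplier $\bz$.

The two-block method is classical \cite{GM}. With three blocks it can diverge
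\cite{CHYY}, and proximal terms are one way to restore convergence
\cite{DLPY,WS}. Chen, Chan, Ma and Yang \cite{CCMY} added inertia to the
two-block proximal ADMM. Li, Chen and Sun \cite{LCS} extended their method to
$l$ blocks under the name Prox-IADMM, as follows. Fix symmetric regularization
matrices $\bH_1,\ldots,\bH_l$, write
$\bw^k=(\bx_1^k,\ldots,\bx_l^k;\bz^k)$, and start from
\[
\bw^{-1}=\bw^0\in\cW:=\cX^1\times\cdots\times\cX^l\times\R^m .
\]
For $k\ge0$, choose a step size $\alpha_k$ and compute
\begin{subequations}\label{alg}
\begin{align}
\bar\bw^k&=(\bar\bx_1^k,\ldots,\bar\bx_l^k;\bar\bz^k)
 =\bw^k+\alpha_k(\bw^k-\bw^{k-1}),\label{alg.a}\\
\bx_1^{k+1}&=\argmin_{\bx_1\in\cX^1}\Big\{
 \cL_\beta(\bx_1,\bar\bx_2^k,\ldots,\bar\bx_l^k;\bar\bz^k)
 +\tfrac12\|\bx_1-\bar\bx_1^k\|_{\bH_1}^2\Big\},\label{alg.b}\\
\bz^{k+1}&=\bar\bz^k-\beta\Big(\bA_1\bx_1^{k+1}
 +\sum_{j=2}^l\bA_j\bar\bx_j^k-\bc\Big),\label{alg.c}\\
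\bx_j^{k+1}&=\argmin_{\bx_j\in\cX^j}\Big\{
 \cL_\beta(\bx_1^{k+1},\bar\bx_2^k,\ldots,\bar\bx_{j-1}^k,\bx_j,
 \bar\bx_{j+1}^k,\ldots,\bar\bx_l^k;\bz^{k+1})\label{alg.d}\\
&\hspace{9em}+\tfrac12\|\bx_j-\bar\bx_j^k\|_{\bH_j}^2\Big\},
 \qquad 2\le j\le l.\notag
\end{align}
\end{subequations}
Their main result \cite[Theorem 3.3]{LCS} is the global convergence of
\eqref{alg}. Its proof passes through five theorems, on the distance to a
solution, feasibility, objective values, boundedness, and convergence of the
iterates.

The shortest earlier route that we know is to check that \eqref{alg} is an
inertial proximal point method for a positive definite matrix $\bG$, and then
to follow Alvarez and Attouch \cite[Theorem 2.1]{AA}, or the version for
variational inequalities by Chen, Ma and Yang \cite[Theorem 1]{CMY}. With
$\bw^*$ a solution and $\varphi_k=\|\bw^k-\bw^*\|_\bG^2$, that argument takes
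four steps before it turns to limit points:
\begin{itemize}
\item[(a)] several quadratic identities give a bound for
$\varphi_{k+1}-\varphi_k-\alpha_k(\varphi_k-\varphi_{k-1})$;
\item[(b)] a recursion shows that $\sum_k(\varphi_k-\varphi_{k-1})_+<\infty$;
\item[(c)] an auxiliary monotone sequence shows that $\lim_k\varphi_k$ exists;
\item[(d)] a return to (a) shows that $\|\bw^{k+1}-\bar\bw^k\|_\bG\to0$.
\end{itemize}
The same pattern is followed in \cite[Theorem 3.6]{LCS}, in \cite{LP}, and,
with variations, in the more recent papers \cite{MFP,LMT}. Lyapunov functions
containing a term such as $\varphi_k-\alpha_k\varphi_{k-1}$ also appear in
\cite{AA,CMY,MFP}. They require nondecreasing and suitably small step sizes,
so they do not give the theorem of \cite{LCS}, where $\alpha_k$ may oscillate
in $[0,\alpha]$ for any $\alpha<1$.

\subsection{Contributions}
We replace steps (a)--(d) with one first-order inequality,
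Lemma \ref{energy.lem}, for the nonnegative energy
\[
E_k=(1-\alpha)\|\bw^k-\bw^*\|_\bG^2
+2\alpha\big(\langle\bw^k-\bw^*,\bw^k-\bw^{k-1}\rangle_\bG\big)_+ .
\]
The point is that the optimality conditions of \eqref{alg} already give a
recursion for this inner product, so there is no need to convert them into
differences of squared distances. The proof of the lemma expands one square.
One telescoping sum then shows that the iterates are bounded, that the steps
tend to zero, and that a limit point attracts the whole sequence. Feasibility
and convergence of the objective follow by continuity.

The complete proof of \cite[Theorem 3.3]{LCS} consists of Lemmas \ref{G.lem},
\ref{VI.lem} and \ref{energy.lem} and Subsection \ref{conv.sub}. It quotes no
convergence theorem or sequence lemma. Subsections \ref{semi.sub} and
\ref{prop.sub} are not needed for it. They show that the same energy also
gives the semi-definite extension \cite[Theorem 3.16]{LCS} and the step size
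criterion \cite[Proposition 3.2]{LCS}. We do not revisit the rate estimates of
\cite{LCS}, which are not part of its main theorem.

Several ingredients are borrowed. The proximal point reading of the ADMM
updates follows \cite{CGHY,CCMY}, and the multi-block matrix $\bG$ is that of
\cite{LCS}. Taking positive parts is the idea of \cite{A,AA}. In the
continuous-time setting of \cite{A}, the derivative of half the squared
distance is the inner product of the error and the velocity. The usual proofs
discretize the derivative, whereas we discretize the inner product. The
splitting $1=(1-\alpha)+\alpha$ is used to carry out step (b) in \cite{MFP}.
Recentering an estimate at a limit point is the standard device for
quasi-Fej\'er sequences \cite{C}. We have not seen the energy $E_k$ elsewhere.

\subsection{Organization}
Section \ref{sec2} writes one iteration as a variational inequality and shows
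that its matrix is positive definite. Section \ref{sec3} states and proves the
convergence theorem, followed by the two supplements.

\subsection{Notation}
We write $t_+=\max(t,0)$. For a symmetric matrix $\bH$, we put
$\langle\bu,\bv\rangle_\bH=\bu^T\bH\bv$ and $\|\bu\|_\bH^2=\bu^T\bH\bu$. The
relations $\bH\succ\bO$ and $\bH\succeq\bO$ mean that $\bH$ is positive
definite and positive semi-definite, respectively. The blocks of a vector
$\bu\in\R^{n_1}\times\cdots\times\R^{n_l}\times\R^m$ are denoted by
$(\bu_1,\ldots,\bu_l;\bu_z)$, except that those of $\bw$ are
$(\bx_1,\ldots,\bx_l;\bz)$.

\section{Inertial Proximal ADMM as a Proximal Point Method}\label{sec2}

Put
\[
\theta(\bw)=\sum_{j=1}^l f_j(\bx_j),\qquad
F(\bw)=\Big(-\bA_1^T\bz,\ldots,-\bA_l^T\bz;\ \sum_{j=1}^l\bA_j\bx_j-\bc\Big).
\]
The linear part of $F$ is skew-symmetric, so
\begin{equation}\label{skew}
\langle\bw-\bw',F(\bw)-F(\bw')\rangle=0\quad\text{for all }\bw,\bw'.
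\end{equation}
A \emph{KKT point} of \eqref{problem} is a point $\bw^*\in\cW$ such that
\begin{equation}\label{kkt}
\theta(\bw)-\theta(\bw^*)+\langle\bw-\bw^*,F(\bw^*)\rangle\ge0
\quad\text{for all }\bw\in\cW .
\end{equation}
Let $\cW^*$ be the set of these points. As in \cite{LCS}, the following is
assumed throughout.

\begin{assum}\label{kkt.assum}
Problem \eqref{problem} has at least one KKT point.
\end{assum}

\begin{rem}
Inequality \eqref{kkt} is the description of $\cW^*$ used in the proofs of
\cite{LCS}. It says that $\sum_j\bA_j\bx_j^*=\bc$ and
$\bA_j^T\bz^*\in\partial f_j(\bx_j^*)$ for all $j$, where the subdifferential
is that of $f_j$ restricted to $\cX^j$. The restriction has to be understood
when $\cX^j\ne\R^{n_j}$. For example, if $f_j=0$, $\cX^j=\{0\}\subset\R$,
$\bA_j=1$ and $\bc=0$, then $\bz^k=\bz^0$ for all $k$, whereas the
unrestricted subdifferential would force $\bz^*=0$.
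\end{rem}

\subsection{The proximal regularization matrix}
Let $\bQ_j=\bH_j+\beta\bA_j^T\bA_j$ for $1\le j\le l$, and define the
symmetric matrix $\bG$ by
\begin{equation}\label{G.def}
\bG\bw=\Big(\bH_1\bx_1,\ \bQ_2\bx_2-\bA_2^T\bz,\ \ldots,\
\bQ_l\bx_l-\bA_l^T\bz;\ \frac{\bz}{\beta}-\sum_{j=2}^l\bA_j\bx_j\Big).
\end{equation}
The hypothesis of \cite[Theorem 3.3]{LCS} on the regularization matrices is
\begin{equation}\label{H.cond}
\bH_1\succ\bO,\qquad
\bH_j-\beta(l-2)\bA_j^T\bA_j\succ\bO\quad(2\le j\le l).
\end{equation}
It implies that every $\bQ_j\succ\bO$. Thus each subproblem in \eqref{alg} is
strongly convex and has exactly one solution.

\begin{lemma}\label{G.lem}
If \eqref{H.cond} holds, then $\bG\succ\bO$.
\end{lemma}

\begin{proof}
Share the term $\|\bz\|_2^2/\beta$ of $\bw^T\bG\bw$ equally among the blocks
$2,\ldots,l$ and complete the squares:
\[
\bw^T\bG\bw=\|\bx_1\|_{\bH_1}^2+\sum_{j=2}^l\Big(
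\|\bx_j\|_{\bH_j-\beta(l-2)\bA_j^T\bA_j}^2
+\frac{\|\bz-\beta(l-1)\bA_j\bx_j\|_2^2}{\beta(l-1)}\Big).
\]
All terms are nonnegative. If they all vanish, then every $\bx_j$ is zero, and
hence so is $\bz$.
\end{proof}

\subsection{The mixed variational inequality}
The next lemma is stated in \cite[Theorem 2.3]{LCS}. We supply the
computation.

\begin{lemma}\label{VI.lem}
For all $k\ge0$ and $\bw\in\cW$, the iterates \eqref{alg} satisfy
\begin{equation}\label{VI}
\theta(\bw)-\theta(\bw^{k+1})+\big\langle\bw-\bw^{k+1},
F(\bw^{k+1})+\bG(\bw^{k+1}-\bar\bw^k)\big\rangle\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bv=\bw^{k+1}-\bar\bw^k$, $\bg=F(\bw^{k+1})+\bG\bv$ and
$\br=\bA_1\bx_1^{k+1}+\sum_{j=2}^l\bA_j\bar\bx_j^k-\bc$. By \eqref{alg.c} we
have $\bv_z=-\beta\br$. Hence $\bg_z=\br+\bv_z/\beta=\mathbf 0$, and
\begin{align*}
\bg_1&=-\bA_1^T\bar\bz^k+\beta\bA_1^T\br+\bH_1\bv_1,\\
\bg_j&=-\bA_j^T\bz^{k+1}+\beta\bA_j^T(\br+\bA_j\bv_j)+\bH_j\bv_j,
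\qquad 2\le j\le l .
\end{align*}
For each $j$, the objective of the $j$th subproblem is $f_j$ plus a quadratic
function, and $\bg_j$ is the gradient of that quadratic at $\bx_j^{k+1}$. The
first-order optimality condition is therefore
\begin{equation}\label{VI.block}
f_j(\bx_j)-f_j(\bx_j^{k+1})+\langle\bx_j-\bx_j^{k+1},\bg_j\rangle\ge0
\quad\text{for all }\bx_j\in\cX^j .
\end{equation}
Summing over $1\le j\le l$ gives \eqref{VI}.
\end{proof}

\section{Convergence Analysis by an Energy Inequality}\label{sec3}

Write $\bd^k=\bw^k-\bw^{k-1}$ for $k\ge0$. Then $\bd^0=\mathbf 0$ and
\begin{equation}\label{residual}
\bw^{k+1}-\bar\bw^k=\bd^{k+1}-\alpha_k\bd^k .
\end{equation}
We ask that the inertial terms $\alpha_k\bd^k$ be square summable.

\begin{assum}\label{step.assum}
There is $\alpha<1$ such that $0\le\alpha_k\le\alpha$ for all $k\ge0$, and
\begin{equation}\label{summable}
\sum_{k=1}^\infty\alpha_k^2\|\bd^k\|_\bG^2<\infty .
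\end{equation}
\end{assum}

In \cite[Assumption 3.1]{LCS} the series is
$\sum_k\alpha_k\|\bd^k\|_\bG^2$. Since $\alpha_k^2\le\alpha_k$, that
assumption implies ours. (The proof below gives
$\sum_k\|\bd^k\|_\bG^2<\infty$, so the two turn out to be equivalent.) For
small step sizes, \eqref{summable} is automatic.

\begin{prop}\label{third.prop}
Suppose that $\bG\succeq\bO$ and $0\le\alpha_k\le\alpha<1/3$ for all $k\ge0$.
Then, for every $\bw^*\in\cW^*$,
\[
\sum_{k=1}^\infty\|\bd^k\|_\bG^2
\le\frac{1-\alpha}{1-3\alpha}\,\|\bw^0-\bw^*\|_\bG^2 .
\]
In particular, Assumption \ref{step.assum} holds.
\end{prop}

This contains \cite[Proposition 3.2]{LCS}, which has a larger constant and
requires $\alpha_k$ to be nondecreasing. The threshold $1/3$ is due to
\cite{AA}. Nonmonotone step sizes are treated in \cite{AC}, and we claim no
novelty for allowing them.

The following theorem contains \cite[Theorem 3.3]{LCS}.

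\begin{theorem}\label{main.thm}
Suppose that Assumptions \ref{kkt.assum} and \ref{step.assum} and condition
\eqref{H.cond} hold. Then the iterates \eqref{alg} have the following
properties as $k\to\infty$.
\begin{itemize}
\item[(i)] $\sum_{j=1}^l\bA_j\bx_j^k$ tends to $\bc$.
\item[(ii)] $\sum_{j=1}^l f_j(\bx_j^k)$ tends to the minimum value of
\eqref{problem}.
\item[(iii)] $\bw^k$ tends to a KKT point of \eqref{problem}.
\end{itemize}
\end{theorem}

We prove the energy inequality in Subsection \ref{energy.sub} and deduce the
theorem, beginning with (iii), in Subsection \ref{conv.sub}.

\subsection{The energy inequality}\label{energy.sub}
Given $\bw^*\in\cW^*$, put
\[
\be^k=\bw^k-\bw^*,\qquad
s_k=\big(\langle\be^k,\bd^k\rangle_\bG\big)_+,\qquad
E_k=(1-\alpha)\|\be^k\|_\bG^2+2\alpha s_k .
\]

\begin{lemma}\label{energy.lem}
If $\bG\succeq\bO$ and $0\le\alpha_k\le\alpha<1$, then
\begin{equation}\label{energy}
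E_{k+1}+(1-\alpha)\|\bd^{k+1}\|_\bG^2
\le E_k+2\alpha_k\|\bd^k\|_\bG\|\bd^{k+1}\|_\bG,\qquad k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Add \eqref{VI} with $\bw=\bw^*$ to \eqref{kkt} with $\bw=\bw^{k+1}$. By
\eqref{skew} and \eqref{residual}, the result is
$\langle\be^{k+1},\bd^{k+1}-\alpha_k\bd^k\rangle_\bG\le0$. Since
$\be^{k+1}=\be^k+\bd^{k+1}$, this reads
\[
\langle\be^{k+1},\bd^{k+1}\rangle_\bG
\le\alpha_k\langle\be^k,\bd^k\rangle_\bG
+\alpha_k\langle\bd^{k+1},\bd^k\rangle_\bG .
\]
Taking positive parts and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{s.rec}
s_{k+1}\le\alpha s_k+\alpha_k\|\bd^k\|_\bG\|\bd^{k+1}\|_\bG .
\end{equation}
Expanding $\|\be^k\|_\bG^2=\|\be^{k+1}-\bd^{k+1}\|_\bG^2$ gives
\begin{equation}\label{e.rec}
\|\be^{k+1}\|_\bG^2+\|\bd^{k+1}\|_\bG^2-2s_{k+1}\le\|\be^k\|_\bG^2 .
\end{equation}
Twice \eqref{s.rec} plus $1-\alpha$ times \eqref{e.rec} is \eqref{energy}.
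\end{proof}

\subsection{Convergence, feasibility and objective values}\label{conv.sub}

\begin{proof}[Proof of Theorem \ref{main.thm}]
By Lemma \ref{G.lem}, $\|\cdot\|_\bG$ is a norm. The last term of
\eqref{energy} is at most
$\frac{1-\alpha}2\|\bd^{k+1}\|_\bG^2
+\frac2{1-\alpha}\alpha_k^2\|\bd^k\|_\bG^2$.
Summing \eqref{energy} over $K\le k<N$ therefore gives
\begin{equation}\label{tail}
E_N+\frac{1-\alpha}2\sum_{k=K+1}^N\|\bd^k\|_\bG^2\le E_K+R_K,
\qquad R_K:=\frac2{1-\alpha}\sum_{k=K}^\infty\alpha_k^2\|\bd^k\|_\bG^2,
\end{equation}
for all $N>K\ge0$ and every choice of $\bw^*\in\cW^*$. By \eqref{summable},
$R_K$ is finite and tends to zero.

First take $K=0$ and any $\bw^*\in\cW^*$. Then \eqref{tail} shows that
$\|\bw^k-\bw^*\|_\bG$ is bounded and that $\|\bd^k\|_\bG\to0$. So a
subsequence $\bw^{k_i}$ converges to a point $\bw^\infty$ of the closed set
$\cW$. Also $\bG(\bw^{k+1}-\bar\bw^k)\to\mathbf 0$ by \eqref{residual}. Since
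$\theta$ and $F$ are continuous, letting $k+1=k_i\to\infty$ in \eqref{VI}
shows that $\bw^\infty\in\cW^*$.

Now take $\bw^*=\bw^\infty$ and $K=k_i$. Both $\|\be^{k_i}\|_\bG$ and
$\|\bd^{k_i}\|_\bG$ tend to zero, so $E_{k_i}\to0$. By \eqref{tail},
\[
(1-\alpha)\sup_{N>k_i}\|\bw^N-\bw^*\|_\bG^2\le E_{k_i}+R_{k_i}
\longrightarrow0\qquad(i\to\infty).
\]
This proves (iii).

Varying only $\bz$ in \eqref{kkt} gives $\sum_j\bA_j\bx_j^*=\bc$. If
$(\bx_1,\ldots,\bx_l)$ is any feasible point of \eqref{problem}, the inner
product in \eqref{kkt} then vanishes, so
$\sum_jf_j(\bx_j)\ge\sum_jf_j(\bx_j^*)$. Thus $(\bx_1^*,\ldots,\bx_l^*)$
solves \eqref{problem}, and (i) and (ii) follow from (iii) by continuity.
\end{proof}

\subsection{Semi-definite regularization}\label{semi.sub}
In \cite[Theorem 3.16]{LCS}, convergence is also proved when every
$\bQ_j\succ\bO$ and the matrices $\bG$, $\bH_1,\ldots,\bH_l$ and an auxiliary
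matrix $\bG_2$ are positive semi-definite. One more estimate, \eqref{lip}
below, extends our proof to this case. Estimates of this kind are used for
degenerate proximal point methods without inertia in
\cite[Theorem 2.9]{BCLN}; see also \cite{SYZZ} for the two-block ADMM.

\begin{theorem}\label{semi.thm}
Theorem \ref{main.thm} remains true if \eqref{H.cond} is replaced by the
conditions $\bG\succeq\bO$ and $\bQ_j\succ\bO$, $1\le j\le l$.
\end{theorem}

\begin{proof}
Let $\bw^*\in\cW^*$ and $k\ge0$, and put $\be=\bw^{k+1}-\bw^*$ and
$\bu=\bG(\bar\bw^k-\bw^*)$. The vector $\bg$ in the proof of
Lemma \ref{VI.lem} equals $F(\bw^{k+1})+\bG\be-\bu$. Add \eqref{VI.block} at
$\bx_j=\bx_j^*$ to \eqref{kkt} at the point obtained from $\bw^*$ by replacing
$\bx_j^*$ with $\bx_j^{k+1}$. This gives
$\langle\be_j,\bg_j+\bA_j^T\bz^*\rangle\le0$ for $1\le j\le l$. By
\eqref{G.def} and $\sum_j\bA_j\bx_j^*=\bc$, the equation $\bg_z=\mathbf 0$ and
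these inequalities become
\begin{gather*}
\be_z=\beta(\bu_z-\bA_1\be_1),\qquad
\|\be_1\|_{\bQ_1}^2\le\langle\be_1,\bu_1+\beta\bA_1^T\bu_z\rangle,\\
\|\be_j\|_{\bQ_j}^2\le\langle\be_j,\bu_j+2\bA_j^T\be_z\rangle,
\qquad 2\le j\le l .
\end{gather*}
Since every $\bQ_j\succ\bO$, they bound first $\be_1$, then $\be_z$, and then
$\be_2,\ldots,\be_l$ by constant multiples of $\|\bu\|_2$. Moreover
$\|\bu\|_2^2\le\lambda_{\max}(\bG)\|\bar\bw^k-\bw^*\|_\bG^2$. Hence there is a
constant $C$, independent of $k$, such that
\begin{equation}\label{lip}
\|\bw^{k+1}-\bw^*\|_2\le C\big(\|\bw^k-\bw^*\|_\bG+\|\bd^k\|_\bG\big).
\end{equation}
Subsection \ref{conv.sub} used the definiteness of $\bG$ only to pass from
boundedness, and from convergence to zero, of $\|\bw^k-\bw^*\|_\bG$ to the
same properties of $\|\bw^k-\bw^*\|_2$. Since $\|\bd^k\|_\bG\to0$ by
\eqref{tail}, estimate \eqref{lip} justifies both passages.
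\end{proof}

\subsection{Proof of Proposition \ref{third.prop}}\label{prop.sub}
The last term of \eqref{energy} is at most
$\alpha\|\bd^k\|_\bG^2+\alpha\|\bd^{k+1}\|_\bG^2$. Sum \eqref{energy} over
$0\le k<N$. Since $\bd^0=\mathbf 0$ and $E_N\ge0$, we obtain
\[
(1-3\alpha)\sum_{k=1}^N\|\bd^k\|_\bG^2\le E_0
=(1-\alpha)\|\bw^0-\bw^*\|_\bG^2 .
\]
Letting $N\to\infty$ finishes the proof. \qed

\end{document}
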